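# Phase Transitions for Persistence of Memory in Stochastic Subspace Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guided stochastic subspace descent adds a stored gradient to the random subspace used at each step. The stored vector reduces the noise of the method, but it is computed at a point which that same noise has displaced. We ask for which step sizes this feedback leaves the vector aligned with the current gradient, and we find sharp thresholds. Let $\eta<2$ be the step size in units of the standard one. On every smooth convex function, $O(\log(1/\epsilon))$ randomly timed refreshes keep the average alignment above any level less than $\min\{1,(2/\eta-1)^2\}$, however long the run to accuracy $\epsilon$ lasts. This curve cannot be improved, so perfect memory ends exactly at the standard step. Blending each new gradient into the old vector with weight $\beta$ moves the threshold to exactly $2-\beta$. Below it, the total variance injected over an infinite run is finite. Near a minimiser, we determine the high-dimensional alignment of the gradient with the bottom eigenvector of the Hessian. It undergoes a second transition, located at the same step size with a frozen guidance vector as with none. In particular, classical stochastic subspace descent does align.

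## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^n} f(x),$$
where $f$ is $L$-smooth and full gradients can be afforded only occasionally. Stochastic subspace descent (SSD) [2] uses $d\ll n$ random directional derivatives per step. Ghosh, Ng, Poirion and Takeda [1] supplement these with one derivative along a *guidance vector*, which is reused until the next *refresh*. They measure its quality by the *alignment*, the squared cosine of its angle with the current gradient. They call the survival of this alignment *persistence of memory*.

### 1.1 Motivation

Two kinds of persistence are considered in [1]. Globally, Corollary 1 there allows a guidance vector to be reused for $O(1/(\alpha L))$ steps of size $\alpha$. The number of refreshes then grows linearly with the length of the run. Locally, Theorem 5 there freezes the guidance vector, rescales the random part of the update to make it unbiased, and studies alignment with the bottom eigenvector of the Hessian. The authors also suggest that classical SSD has no such alignment.

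The unbiased update contains a feedback loop. Its noise is proportional to the part of the gradient that the guidance vector misses. The noise perturbs the gradient, and the next refresh copies the perturbation into the guidance vector. This raises the question answered here.

> *For which step sizes does memory survive the noise of the method itself, and how much of it survives?*

### 1.2 Phase Transitions for Persistence of Memory

Write the step size as $\alpha=\eta\, d/((n-1)L)$. The descent lemma guarantees progress for $\eta<2$, and its bound is best at the standard step $\eta=1$.

#### 1.2.1 The Global Regime

With rare, randomly timed refreshes, the worst average alignment over all smooth convex functions is
$$\delta_*(\eta)=\min\{1,(2/\eta-1)^2\}.$$
The guarantee (Theorem 1) holds in every dimension. Its error term depends on the *number* of refreshes, and not on the interval between them or on the condition number. A high-dimensional quadratic attains the curve (Theorem 3).

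#### 1.2.2 Longer Memory

If a refresh replaces only a fraction $\beta$ of the guidance vector, the threshold moves from $1$ to $2-\beta$. Below it, the noise dies out and the method stays at bounded mean-square distance from gradient descent for all time. For every $\eta<2$, a variant achieves this with a single full gradient (Theorem 2).

#### 1.2.3 The Local Regime

Let $\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of the Hessian at the minimiser, let $u_1$ be the bottom eigenvector, and put
$$r=\frac{\alpha}{2d}\sum_{i\ge2}\frac{\lambda_i^2}{\lambda_i-\lambda_1}.\tag{1}$$
Suppose a frozen guidance vector has alignment $\gamma\in(0,1)$ with $u_1$. In high dimension, the long-run alignment of the gradient with $u_1$ is $(1-r)/(1-r\gamma)$ if $r<1$, and zero if $r>1$ (Theorem 4). Classical SSD obeys the same formula with $\gamma=0$.

#### 1.2.4 Scope

We study the unbiased update, whose step is of order $d/(nL)$, and we claim no improvement in iteration count over classical SSD. The global bound of [1] concerns the unscaled update, holds at each step, and allows nonconvex functions. Ours requires convexity and is averaged over time.

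### 1.3 Related Works

**Guided Random Directions.** Past descent directions were used as guides by Meier et al. [3], and momentum is used in this way in [6]. Cheng, Wu and Zhu [4] use both the unscaled and the unbiased estimator. Like [1], they bound the one-step loss of alignment through smoothness alone. Ryabchenko, Qian and Mou [5] give convergence guarantees in terms of the quality of the reference vectors along the run. We are not aware of an earlier sharp threshold for that quality under rare refreshes.

**Variance Reduction.** Coin-flip refreshes are borrowed from loopless SVRG [7], and the idea of learning a gradient estimate from sketches is that of SEGA [8]. Our potential uses an averaged affine minorant of $f$, a standard device in estimate sequences [14].

**Alignment and High-Dimensional Dynamics.** Directional convergence of deterministic gradient descent is studied in [9]. The works [10, 11] examine how noise turns SGD gradients towards the top of the spectrum, and [12] finds mean-square stability thresholds for zeroth-order methods. The closest precedent for our local analysis is Paquette et al. [13]. They derive a Volterra equation for the loss of SGD on least squares, and a critical step beyond which the smallest eigenvalue no longer sets the rate. We adapt that method to directions, guidance vectors and infinite horizons. The resulting transition is analogous to condensation in Kingman's selection–mutation model [15].

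### 1.4 Structure and Notation of the Paper

We write $g_k=\nabla f(x_k)$ and $\hat v=v/\|v\|$, where $\hat 0$ is an arbitrary unit vector. The guidance vector is $v_k$, and
$$A_k=\langle\hat v_k,\hat g_k\rangle^2,\qquad K_\epsilon=\min\{k:\|g_k\|\le\epsilon\}.$$
Throughout, $n\ge3$ and $1\le d\le n-1$. Section 2 states the results, Section 3 gives two applications, and Section 4 outlines the arguments. Complete proofs are in the appendices.

## 2 Main Results

### 2.1 Preliminaries

**Definition 1 ($L$-Smoothness).** A differentiable function is $L$-smooth if its gradient is $L$-Lipschitz.

A convex $L$-smooth function satisfies [14, Theorem 2.1.5]
$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac1{2L}\|\nabla f(x)-\nabla f(y)\|^2.\tag{2}$$
Consequently $x\mapsto x-\alpha\nabla f(x)$ is nonexpansive for $\alpha\le2/L$.

### 2.2 Algorithm

> **Algorithm 1: Unbiased guided SSD with random refreshes**
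>
> **Inputs:** $x_0$, $\alpha$, $d$, refresh probability $p\in(0,1)$, weight $\beta\in(0,1]$. Set $v_0=g_0$.
>
> For $k=0,1,\dots$:
> 1. Let $Q_k$ project onto a uniformly random $d$-dimensional subspace of $\hat v_k^\perp$.
> 2. Set $\tilde g_k=\hat v_k\hat v_k^\top g_k+\frac{n-1}{d}Q_kg_k$ and $x_{k+1}=x_k-\alpha\tilde g_k$.
> 3. Independently, with probability $p$, set $v_{k+1}=(1-\beta)v_k+\beta g_{k+1}$. Otherwise set $v_{k+1}=v_k$.

#### 2.2.1 Discussion on Algorithm

Step 2 is the rescaled update of [1, Theorem 5] and costs $d+1$ directional derivatives. A run of $N$ steps makes $pN$ refreshes on average, and $\beta=1$ is the ordinary refresh. By *classical SSD* we mean $\tilde g_k=\frac ndQ_kg_k$, with the subspace uniform in $\mathbb R^n$ and $\alpha=\eta d/(nL)$.

### 2.3 Guarantees for Alignment and Accumulated Noise

In Theorems 1 and 2 and Proposition 1, $f$ is convex and $L$-smooth, and
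$$0<\alpha\le\frac{\eta\,d}{(n-1)L},\qquad 0<\eta<2,\qquad\tau=|2-\eta-\beta|.$$

**Theorem 1 (Global Persistence).** *Suppose that either*

*(i) $\eta+\beta<2$, and put $\delta_*=1$; or*

*(ii) $\beta=1<\eta$, and put $\delta_*=(2/\eta-1)^2$.*

*Let $0<\epsilon<\|g_0\|$, $\zeta\in(0,1)$ and $\Lambda=\log\frac{2\|g_0\|^2}{\zeta\epsilon^2}$. With probability at least $1-\zeta$, simultaneously for all $1\le N<K_\epsilon$,*
$$\frac1N\sum_{k<N}A_k\ \ge\ \delta_*\Big(1-\frac{2\Lambda}{\tau\beta\,pN}\Big).$$

**Remark 1.** For any budget $N$, an expected number $pN=2\Lambda/(\tau\beta\varepsilon)$ of refreshes suffices: either the target accuracy is reached, or the average alignment is at least $(1-\varepsilon)\delta_*$. Refreshing every $O(1/(\alpha L))$ steps would take order $\alpha LN$ refreshes. For a strongly convex problem this is proportional to the condition number.

**Remark 2.** At the critical point $\eta=\beta=1$, fix $N$ with $pN>\Lambda$ and apply case (ii) with $\eta$ replaced by $1+\sqrt{\Lambda/(2pN)}$. The average alignment is then at least $1-4\sqrt{2\Lambda/(pN)}$.

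Below the threshold, the refreshes need not be exact.

**Proposition 1 (Inexact Refreshes).** *Let $\eta<\beta=1$. Suppose that the initial guidance vector and each refreshed one have alignment at least $\gamma_0$ with the gradient at that time. Then Theorem 1 holds with the lower bound*
$$1-\frac{4(1-\gamma_0)}{\tau^2}-\frac{2\Lambda}{\tau pN}.$$

The next result bounds the total error over an infinite run. It does not require $f$ to be bounded below.

**Theorem 2 (Finite Total Noise).** *Let $S=\sum_{k\ge0}\mathbb E\|g_k-v_k\|^2$.*

*(a) If $\eta+\beta<2$, then $S\le\|g_0\|^2/(\tau\beta p)$.*

*(b) Replace step 3 by $v_{k+1}=(1-\beta)v_k+\beta\tilde g_k$, so that $g_0$ is the only full gradient used. If $\beta\le\big(\frac{2-\eta}{18}\big)^2\frac d{n-1}$, then $S\le2\|g_0\|^2/((2-\eta)\beta)$.*

*In both cases, the gradient descent iterates $\bar x_k$ with the same start and step satisfy*
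$$\sup_k\mathbb E\|x_k-\bar x_k\|^2\le\frac{\eta\alpha}{L}\,S.$$

Both the threshold $\eta+\beta=2$ and the curve $\delta_*$ are sharp.

**Theorem 3 (Sharpness).** *Let $\eta<2$ and $\eta+\beta>2$, and put*
$$t_*=\frac{2(\eta+\beta-2)}{(2-\eta)(2-\beta)},\qquad \delta_\infty=\frac1{(1+t_*)\big(1+\frac{2-\beta}\beta t_*\big)}<1.$$
*Run Algorithm 1 on $f(x)=x^{(1)}+\frac12\sum_{i\ge2}(x^{(i)})^2$ from $x_0=e_2$. Take $d\le\sqrt n$, $\alpha=\eta d/(n-1)$, $p=\alpha/W$ and $N=\lceil R/p\rceil$. Then*
$$\lim_{R\to\infty}\limsup_{W\to\infty}\limsup_{n\to\infty}\ \mathbb E\Big|\frac1N\sum_{k<N}A_k-\delta_\infty\Big|=0.$$
*For $\beta=1$ we have $\delta_\infty=(2/\eta-1)^2$.*

**Remark 3.** Here $\|g_0\|=\sqrt2$ and $\|g_k\|\ge1$ for all $k$, so $\Lambda$ may be held fixed while $pN\to\infty$. Since $\|g_k-v_k\|^2\ge1-A_k$, no bound of the form $S\le C\|g_0\|^2/p$ holds above the threshold either. The proof also covers evenly spaced refreshes. It does not cover arbitrary adaptive schedules.

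### 2.4 Local Regimes and Gradient Alignment Phenomena

We now consider a sequence of problems with $n\to\infty$.

**Assumption 1.** Each $f$ is $C^2$, $L$-smooth and strongly convex, with minimiser $x^*$. The eigenvalues of $\nabla^2f(x^*)$ satisfy $\min\{\lambda_1,\lambda_2-\lambda_1\}\ge\Delta L$ for a fixed $\Delta>0$. The normalised step $\eta\in(0,2)$ is fixed, $d\le\sqrt n$, and the quantity (1) converges to some $r\neq1$.

**Theorem 4 (Local Alignment).** *Under Assumption 1, run steps 1 and 2 with a frozen unit guidance vector $v$ satisfying $\langle v,u_1\rangle^2=\gamma$, where $\gamma\in(0,1)$ is fixed. Alternatively, run classical SSD and put $v=0$, $\gamma=0$. Let*
$$q=\frac{1-r}{1-r\gamma}\ \text{ if } r<1,\qquad q=0\ \text{ if }r>1.$$
*There are numbers $\varepsilon_n\to0$ such that, from every $x_0\ne x^*$, almost surely*
$$\limsup_{N\to\infty}\frac1N\sum_{k<N}\Big(\big|\langle\hat g_k,u_1\rangle^2-q\big|+\big|\langle\hat g_k,v\rangle^2-\gamma q\big|\Big)\le\varepsilon_n.$$

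**Remark 4.** Time tends to infinity before the dimension does, and $d=1$ is allowed. A frozen guidance vector raises the alignment below the threshold, but no fixed $\gamma<1$ moves the threshold. By comparison, [1, Theorem 5] bounds each ratio $|\langle g_k,u_i\rangle/\langle g_k,u_1\rangle|$ separately. For $d\ll n$, those bounds do not sum to a dimension-free alignment.

## 3 Applications to Machine Learning

### 3.1 Ridge Regression with a Weak Direction

The local regime is motivated in [1] by features with covariance $\sigma^2I-c\,uu^\top$. The population ridge objective with penalty $\lambda$ has $L=\sigma^2+\lambda$ and bottom gap $c$, so $r=\eta L/(2c)$. At the standard step, the gradient therefore aligns with $u$ when $c>L/2$ and fails to when $c<L/2$, with or without a frozen guidance vector. In the first case classical SSD reaches alignment $1-L/(2c)$.

### 3.2 Minimum-Norm Interpolation

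Let $f(x)=\frac12\|Xx-y\|^2$ and $x_0=0$, so that gradient descent converges to the minimum-norm minimiser $x^\dagger$. Theorem 2(b), with the largest permitted $\beta$, gives
$$\limsup_k\mathbb E\|x_k-x^\dagger\|^2\le C_\eta\|g_0\|^2/L^2.$$
Classical SSD instead accumulates noise in $\ker X$. Convexity gives $\alpha\sum_k\mathbb E\|g_k\|^2\ge f(x_0)-f^*$, so Lemma 1(b) below yields
$$\liminf_k\mathbb E\|x_k-x^\dagger\|^2\ge\eta\Big(1-\frac dn\Big)\frac{\dim\ker X}{n+2}\cdot\frac{f(x_0)-f^*}L.$$
When $d\le n/2\le\dim\ker X$, the second bound can exceed the first by a factor of the order of the condition number of $X^\top X$ on its range.

## 4 Proof Ideas

### 4.1 Global Regime

The guidance vector is the slope of an affine minorant of $f$. Let $D_k$ be the gap between $f$ and this minorant at $x_k$. To first order, a step changes $D_k$ by $-\alpha\langle g_k-v_k,g_k\rangle$, which has no definite sign. For $\beta=1$, the coin flip changes $\frac\alpha{2p}\|v_k\|^2$ by about $\frac\alpha2(\|g_k\|^2-\|v_k\|^2)$ on average. The two changes add up to $-\frac\alpha2\|g_k-v_k\|^2$. The noise contributes at most $\frac{\alpha\eta}2\|g_k-v_k\|^2$, which explains the threshold $\eta=1$. Above it, we weight $\|v_k\|^2$ by $\sqrt{\delta_*}$. The potential then contracts whenever $A_k<\delta_*$.

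### 4.2 Sharpness and the Local Regime

Informally, the gradient consists of a slow component along $u_1$ and a fluctuation in the other directions. At equilibrium, the squared norm of the fluctuation is $r$ times that of the part of the gradient missed by the guidance vector. This gives $1-q=r(1-\gamma q)$, the formula of Theorem 4.

A refresh replaces $\gamma$ by $q$. The map $\gamma\mapsto(1-r)/(1-r\gamma)$ is the generating function of a geometric offspring law, and its iterates converge to the extinction probability $\min\{1,(1-r)/r\}$. The square of this number, at $r=\eta/2$, is $\delta_*$.

Appendix C makes this calculation rigorous on finite horizons. For the infinite horizon, Appendix D shows that the equilibrium is reached in polynomial time and kept for longer than any polynomial.

## A Mathematical Tools Needed

We use three standard martingale facts [16].

- A nonnegative supermartingale with constant initial value $M_0>0$ stays below $M_0/\zeta$ for all time with probability at least $1-\zeta$ (Ville's inequality).
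- For $i\ge2$, martingale differences satisfy $\|\sum_jY_j\|_{L^i}\le C_i(\sum_j\|Y_j\|_{L^i}^2)^{1/2}$ (Burkholder's and Minkowski's inequalities).
- Averages of uniformly bounded martingale differences tend to zero almost surely.

**Lemma 1 (Sketching Noise).** *Let $\Pi$ be an orthogonal projector of rank $m\ge2$, and let $Q$ project onto a uniform $d$-dimensional subspace of its range. Fix $g$, and put $\sigma=\|\Pi g\|$, $\xi=(\frac mdQ-\Pi)g$ and $\omega=\frac md-1$.*

*(a) $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2=\omega\sigma^2$.*

*(b) The covariance of $\xi$ has eigenvalue $\frac{2\omega\sigma^2}{m+2}$ along $\Pi g$, and eigenvalue $\frac{m\omega\sigma^2}{(m-1)(m+2)}$ on the rest of the range of $\Pi$. If $m\ge n-1$, every symmetric matrix $M$ therefore satisfies*
$$\Big|\mathbb E\|M\xi\|^2-\frac\omega m\sigma^2\operatorname{tr}M^2\Big|\le4\|M\|^2\sigma^2.$$

*(c) For every vector $w$ and $i\ge1$, $\|\langle w,\xi\rangle\|_{L^i}\le C_i\|w\|\sigma$ and $\big\|\|\xi\|^2\big\|_{L^i}\le C_i\frac md\sigma^2$.*

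*Proof.* Part (a) follows from $\mathbb EQ=\frac dm\Pi$ and $Q^2=Q$.

For a unit vector $w$ in the range of $\Pi$, put $X_w=\frac md\|Qw\|^2$. The variable $\|Qw\|^2$ has the law $\mathrm{Beta}(\frac d2,\frac{m-d}2)$, so for integer $i$,
$$\mathbb EX_w^i=\prod_{j<i}\frac{1+2j/d}{1+2j/m}\le(2i-1)!!.$$
In particular $\operatorname{Var}X_w=2\omega/(m+2)$, which gives the first eigenvalue. Rotational symmetry about $\Pi g$ and part (a) give the second. The covariance thus differs from $\frac\omega m\sigma^2I$ by at most $4\sigma^2$ in trace norm, which proves (b).

Part (c) follows from the moment bound and the inequality $\frac md|\langle w,Qw'\rangle|\le\sqrt{X_wX_{w'}}$. ∎

In the remaining appendices we divide $f$ by $L$. Thus $L=1$ and the step is $h=\alpha L$. We write $\tilde g_k=g_k+\xi_k$, and $\mathbb E_k$ denotes expectation given the history before $Q_k$ is drawn.

## B Proof for the Global Regime

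Here $\omega=\frac{n-1}d-1$, so $h(1+\omega)\le\eta$. By Lemma 1(a), for every real $b$,
$$\mathbb E_k\|\xi_k\|^2\le\omega\|g_k-bv_k\|^2.\tag{3}$$

### B.1 Build-up to Main Theorem

Let $\ell_0$ be the tangent plane of $f$ at $x_0$. At a refresh, let $\ell_{k+1}$ be $(1-\beta)\ell_k$ plus $\beta$ times the tangent plane at $x_{k+1}$. Otherwise let $\ell_{k+1}=\ell_k$. Then $\ell_k\le f$, and $\ell_k$ has slope $v_k$. For $b>0$ define
$$D_k=f(x_k)-\ell_k(x_k)\ge0,\qquad\Psi_k=\frac{D_k}{1-p\beta}+\frac{hb}{2p\beta}\|v_k\|^2.$$

**Lemma 2 (One-Step Inequality).** *Let $p,\beta\in(0,1]$ satisfy $p\beta<1$ and $hb\beta<1$. Let $v_k$ follow step 3 of Algorithm 1, and let $x_{k+1}=x_k-h(g_k+\xi_k)$ for any square-integrable noise with $\mathbb E_k\xi_k=0$. Then*
$$\mathbb E_k\Psi_{k+1}\le\Psi_k-\frac{p\beta D_k}{1-p\beta}+\frac{hF_k}{2(1-hb\beta)},$$
*where, with $u=(1-\beta)v_k+\beta g_k$,*
$$F_k=\frac{\|g_k-bu\|^2-\|g_k-bv_k\|^2}{b\beta}+h\|g_k-bv_k\|^2+h\,\mathbb E_k\|\xi_k\|^2.$$

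*Proof.* Drop the index $k$. Put $e=g_{k+1}-g$ and $D^-=f(x_{k+1})-\ell_k(x_{k+1})$. Inequality (2) gives
$$D^-\le D-h\langle g-v,g+\xi\rangle-h\langle e,g+\xi\rangle-\tfrac12\|e\|^2.$$
A refresh multiplies $D^-$ by $1-\beta$ and replaces $v$ by $u+\beta e$. The average of $\Psi_{k+1}$ over the coin is therefore
$$D^-+\frac{hb}{2p\beta}\|v\|^2+\frac{hb}{2\beta}\big(\|u\|^2-\|v\|^2\big)+hb\langle u,e\rangle+\frac{hb\beta}2\|e\|^2.$$
Insert the bound on $D^-$. The terms containing $e$ are
$$-h\langle e,g-bu+\xi\rangle-\frac{1-hb\beta}2\|e\|^2\le\frac{h^2\|g-bu+\xi\|^2}{2(1-hb\beta)}.$$
Put $J=-2\langle g-v,g\rangle+\frac b\beta(\|u\|^2-\|v\|^2)$. Averaging over $\xi$ gives
$$\mathbb E_k\Psi_{k+1}\le D+\frac{hb}{2p\beta}\|v\|^2+\frac h2\Big[J+\frac{h\|g-bu\|^2+h\,\mathbb E_k\|\xi\|^2}{1-hb\beta}\Big].$$
Since $u-v=\beta(g-v)$, we have $b\beta J=\|g-bu\|^2-\|g-bv\|^2$. Hence the bracket equals $F_k/(1-hb\beta)$. ∎

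For $b=1$ we have $g_k-u=(1-\beta)(g_k-v_k)$, and so
$$F_k=-(2-\beta-h)\|g_k-v_k\|^2+h\,\mathbb E_k\|\xi_k\|^2.\tag{4}$$

### B.2 Proof for Global Persistence (Theorem 1)

In each case we find a constant $\rho\in[\tau/2,1]$ and a process $\Phi_k\ge0$ such that, for $k<K_\epsilon$,
$$\mathbb E_k\Phi_{k+1}\le\Big(1-p\beta\rho\Big(1-\frac{A_k}{\delta_*}\Big)\Big)\Phi_k,\qquad\frac{\Phi_0}{\Phi_k}\le\frac{2\|g_0\|^2}{\epsilon^2}.\tag{5}$$

**Case (i).** Take $b=1$, and note that $h\beta\le\eta\beta<1$. By (3) and (4), $F_k\le-\tau\|g_k-v_k\|^2$. For $k<K_\epsilon$,
$$\|g_k-v_k\|^2\ge(1-A_k)\max\{\|g_k\|^2,\|v_k\|^2\}\ge\tfrac12(1-A_k)(\|v_k\|^2+\epsilon^2).$$
Lemma 2 now gives (5) with $\Phi_k=\Psi_k+\frac{h\epsilon^2}{2p\beta}$ and $\rho=\tau/2$. The term in $D_k$ contracts at least as fast as required because $\rho(1-A_k)\le1$.

**Case (ii).** Take $b=2/\eta-1$. Then $\delta_*=b^2$ and $1-hb\ge1-\eta b=\tau>0$. Here $u=g_k$, so (3) gives
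$$\begin{aligned}F_k&\le-(2-b)\|g_k\|^2+2\langle g_k,v_k\rangle-b\|v_k\|^2+\eta\|g_k-bv_k\|^2\\&=-\tau\big(b\|g_k\|^2-2\langle g_k,v_k\rangle+b\|v_k\|^2\big)\\&\le-\tau b\|v_k\|^2(1-A_k/b^2).\end{aligned}$$
The equality uses $\eta b=2-\eta$. The last step uses $\langle g_k,v_k\rangle\le\sqrt{A_k}\|g_k\|\|v_k\|$ and maximises over $\|g_k\|$.

Put $\Phi_k=\Psi_k$ and $\rho=\tau/(1-hb)\in[\tau,1]$. Since $\rho(1-A_k/b^2)\le1$, Lemma 2 gives the first part of (5). The second part holds because $v_k=g_j$ for some $j\le k<K_\epsilon$.

**Concluding the Proof.** By (5), the process
$$\Phi_k\exp\Big(p\beta\rho\sum_{j<k}(1-A_j/\delta_*)\Big),$$
stopped at $K_\epsilon$, is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-\zeta$, every $N<K_\epsilon$ satisfies
$$\sum_{k<N}(1-A_k/\delta_*)\le\frac\Lambda{p\beta\rho}\le\frac{2\Lambda}{p\beta\tau}.\qquad∎$$

### B.3 Proof for Inexact Refreshes (Proposition 1)

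Let $v_k'$ be the true gradient at the last refresh. Apply Lemma 2 to $v_k'$ with $b=\beta=1$. Put
$$a=\sqrt{1-\gamma_0},\qquad t=a+\frac{\|g_k-v_k'\|}{\|v_k'\|}.$$
The distance from $g_k$ to the line through $v_k$ is at most $t\|v_k'\|$. Also $1-A_k\le t^2$, since the sine of the angle between two lines satisfies the triangle inequality. By (4),
$$\frac{F_k}{\|v_k'\|^2}\le-(t-a)^2+\eta t^2\le-\frac\tau2t^2+\frac{2a^2}\tau\le-\frac\tau2\Big(1-A_k-\frac{4a^2}{\tau^2}\Big).$$
Thus (5) holds with $\Phi_k=\Psi_k$, with $\rho=\frac{\tau}{2(1-h)}\in[\frac\tau2,\frac12]$, and with $1-A_k-4a^2/\tau^2$ in place of $1-A_k/\delta_*$. We conclude as above. ∎

### B.4 Proof for Finite Total Noise (Theorem 2)

Summing Lemma 2 with $b=1$ and using (4) gives, for every $N$,
$$\sum_{k<N}\mathbb E\big[(2-\beta-h)\|g_k-v_k\|^2-h\|\xi_k\|^2\big]\le\frac{\|g_0\|^2}{p\beta}.\tag{6}$$
Together with (3), this proves (a).

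For (b), put $\theta=(2-\eta)/18$, so that $\beta\le\theta$ and $\beta\omega\le\theta^2$. Define an auxiliary sequence by $v'_{-1}=g_0$ and $v'_k=(1-\beta)v'_{k-1}+\beta g_k$. It follows step 3 with $p=1$, so (6) applies to it. Let
$$S_N=\sum_{k<N}\mathbb E\|g_k-v_k\|^2,\qquad U_N=\sum_{k<N}\mathbb E\|g_k-v'_k\|^2.$$
We have $v_0=v'_{-1}$ and $v_{k+1}-v'_k=(1-\beta)(v_k-v'_{k-1})+\beta\xi_k$. Orthogonality of the noise terms and (3) give
$$\sum_{k<N}\mathbb E\|v_k-v'_{k-1}\|^2\le\beta\omega S_N\le\theta^2S_N.$$
Since $g_k-v'_k=(1-\beta)(g_k-v'_{k-1})$, Minkowski's inequality yields
$$U_N\ge(1-\beta)^2(1-\theta)^2S_N\ge(1-4\theta)S_N.$$
Therefore, by (6),
$$\frac{\|g_0\|^2}\beta\ge(2-\beta-h)U_N-h\omega S_N\ge(2-\eta-9\theta)S_N=\frac{2-\eta}2S_N.$$

Finally, nonexpansiveness of the gradient step gives
$$\mathbb E\|x_{k+1}-\bar x_{k+1}\|^2\le\mathbb E\|x_k-\bar x_k\|^2+h^2\mathbb E\|\xi_k\|^2.$$
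The noise terms sum to at most $h^2\omega S\le h\eta S$. ∎

## C Proof for Sharpness

### C.1 Quadratics with a Frozen Guidance Vector

Let $f$ be a quadratic whose Hessian satisfies $0\preceq H\preceq I$ and $\lambda_2-\lambda_1\ge\Delta$. Let $v$ be a unit vector or zero. Put
$$\Pi=I-vv^\top,\qquad m=\operatorname{rank}\Pi,\qquad\gamma=\langle v,u_1\rangle^2,\qquad h=\eta d/m.$$
We assume that $d\le\sqrt n$, that (1) tends to $r$, and that $n$ is large.

The gradients satisfy $g_{k+1}=(I-hH)g_k-hH\xi_k$. Put $\mu_i=1-h\lambda_i$. Alignments are scale invariant, so we divide $g_k$ and $\xi_k$ by $\mu_1^k\|g_0\|$ and keep the same letters. Then $\|g_0\|=1$ and
$$g_{k+1}=Bg_k-\frac h{\mu_1}H\xi_k,\qquad B=\frac{I-hH}{\mu_1}.$$
The matrix $B$ fixes $u_1$, and its other eigenvalues lie in $[1-h,1-h\Delta]$. Let $P$ project onto $u_1^\perp$, and define
$$y_k=\langle g_k,u_1\rangle,\qquad z_k=Pg_k,\qquad s_k=\|z_k\|^2,\qquad\sigma_k=\|\Pi g_k\|,$$
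$$M_l=\mu_1^{-1}B^lPH,\qquad c_l=\frac{h^2\omega}m\operatorname{tr}M_l^2.$$
Since $h\omega=\eta-h$, and $\lambda_i\ge\Delta$ for $i\ge2$,
$$ch(1-h)^{2l}\le c_l\le Che^{-2\Delta hl},\qquad\sum_{l\ge0}c_l=\frac{h^2\omega}m\sum_{i\ge2}\frac{\lambda_i^2}{\mu_1^2-\mu_i^2}\to r.\tag{7}$$
The positive constants $c,C,\chi$ do not depend on $n$, on $g_0$, or on the horizon $T$ below. Terms $o(1)$ vanish as $n\to\infty$ for fixed $T$, uniformly in $g_0$, $v$ and $k$.

**Lemma 3 (Volterra Approximation).** *Fix $T$ and $K$. With probability $1-O(n^{-K})$, uniformly in $g_0$ and $v$, all $k\le T/h$ satisfy*
$$y_k=y_0+o(1),\qquad\langle v,z_k\rangle=\langle v,B^kz_0\rangle+o(1),$$
$$s_k=\|B^kz_0\|^2+\sum_{j<k}c_{k-1-j}\sigma_j^2+o(1).$$

*Proof.* By Lemma 1(c), the conditional $L^i$ norm of $\|g_{k+1}\|^2$ is at most $(1+C_ih)\|g_k\|^2$. Hence, for all $k$,
$$\big\|\|g_k\|^2\big\|_{L^i}\le e^{C_ihk}.\tag{8}$$
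For $\|w\|\le1$ we have
$$\langle w,g_k-B^kg_0\rangle=-\frac h{\mu_1}\sum_{j<k}\langle HB^{k-1-j}w,\xi_j\rangle,$$
which we use with $w=u_1$ and $w=Pv$. Telescoping $\|B^{k-j}z_j\|^2$ over $j$ gives
$$s_k-\|B^kz_0\|^2=\sum_{j<k}\Big(-2h\langle B^{k-j}z_j,M_{k-1-j}\xi_j\rangle+h^2\|M_{k-1-j}\xi_j\|^2\Big).\tag{9}$$

By Lemma 1(c) and (8), every summand in these two sums has $L^i$ norm at most $C_{i,T}h$. The summands of the first have conditional mean zero. By Lemma 1(b), those of the second have conditional mean
$$\big(c_l+O(h^2e^{-2\Delta hl})\big)\sigma_j^2,\qquad l=k-1-j.\tag{10}$$
Burkholder's inequality therefore bounds the $L^i$ norm of each of the three errors by $C_{i,T}\sqrt h=O(n^{-1/4})$. Apply Markov's inequality at level $n^{-1/8}$ with $i$ large, and take a union bound over the $O(n)$ values of $k$. ∎

We record two elementary facts.

**A Renewal Bound.** Let $r<1$ and $r'=(1+r)/2$. Let $c'_l=c_l+Ch^2e^{-2\Delta hl}$ bound the coefficient in (10). By (7), there is $\chi\in(0,\Delta]$ with $\sum_lc'_le^{\chi h(l+1)}\le r'$. For nonnegative $a_k$, $a$ and $C_0$, induction on $k$ then gives
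$$a_k\le\sum_{j<k}c'_{k-1-j}a_j+C_0e^{-\Delta hk}+a\ \ (k\le k_1)\quad\Longrightarrow\quad a_k\le\frac{C_0e^{-\chi hk}+a}{1-r'}\ \ (k\le k_1).\tag{11}$$

**A Dichotomy.** If $v$ is a unit vector, then $|y_0|\ge\sqrt{\gamma(1-\sigma_0^2)}-\sigma_0$. Consequently
$$\sigma_0\ge\sqrt\gamma/3\quad\text{or}\quad|y_0|\ge\sqrt\gamma/2.\tag{12}$$
If $v=0$, then simply $\sigma_0=1$.

**Lemma 4 (Relaxation).** *On the event of Lemma 3, the following hold for $k\le T/h$.*

*(a) If $r<1$, then, with constants independent of $v$,*
$$\Big|s_k-\frac{r(1-\gamma)}{1-r}y_0^2\Big|+|\langle v,z_k\rangle|\le Ce^{-\chi hk}+o(1).$$

*(b) If $r>1$, and either $v=0$ or $\gamma\in(0,1)$ is fixed, then $\|g_k\|^2\ge ce^{\chi hk}-o(1)$ whenever $hk\ge C$.*

*Proof.* (a) Lemma 3 gives $|\langle v,z_j\rangle|\le e^{-\Delta hj}+o(1)$. Therefore
$$\sigma_j^2=y_j^2+s_j-\langle v,g_j\rangle^2=(1-\gamma)y_0^2+s_j+O(e^{-\Delta hj})+o(1).$$
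The number $s_*=\frac{r(1-\gamma)}{1-r}y_0^2$ solves $s_*=r((1-\gamma)y_0^2+s_*)$. Subtracting this equation from the one for $s_k$ and using (7), we get
$$|s_k-s_*|\le\sum_{j<k}c_{k-1-j}|s_j-s_*|+Ce^{-\Delta hk}+o(1).$$
Now apply (11).

(b) By Lemma 3, $\sigma_k^2$ satisfies the equation
$$V_k=\|\Pi B^kg_0\|^2+\sum_{j<k}c_{k-1-j}V_j$$
up to an error $o(1)$. Let $V_k$ be the exact solution. Since $c_l\le Ch$, Gronwall's inequality gives $\sigma_k^2=V_k+o(1)$.

The forcing term satisfies
$$\|\Pi B^kg_0\|\ge\max\big\{\sigma_0-hk,\ |y_0|\sqrt{1-\gamma}-e^{-\Delta hk}\big\}.$$
By (12), there is thus $k_1\le C/h$ with $h\sum_{j<k_1}V_j\ge c$. By (7), there is $l_1\le C/h$ with $\sum_{l<l_1}c_l\ge r'=(1+r)/2>1$. The lower bound on $c_l$ gives $V_k\ge c$ for $k_1\le k<k_1+l_1$. For larger $k$,
$$V_k\ge r'\min_{k-l_1\le j<k}V_j.$$
By induction, $V_k\ge c\,(r')^{\lfloor(k-k_1)/l_1\rfloor}$ for all $k\ge k_1$. Since $\|g_k\|\ge\sigma_k$, the claim follows. ∎

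### C.2 Proof of Theorem 3

Here $\lambda_1=0$, $\Delta=1$, $u_1=e_1$ and $r=\eta/2<1$. In the original scale, the gradient has the form $e_1+z$ and the guidance vector has the form $e_1+w$, with $z,w\perp e_1$. Put
$$t=\|w\|^2,\qquad s(t)=\frac\eta{2-\eta}\cdot\frac t{1+t}.$$
Then $\gamma=1/(1+t)$, and the alignment equals
$$\frac{(1+\langle w,z\rangle)^2}{(1+t)(1+\|z\|^2)}.$$

Call the interval between consecutive refreshes an epoch, and fix $R$. As $n\to\infty$, the refresh times multiplied by $p$ converge in law to a unit-rate Poisson process $\mathcal N$. Outside an event whose probability is arbitrarily small for large $J$, at most $J$ epochs meet $[0,N)$, and each has length between $W/(J^2h)$ and $WJ/h$.

The coins are independent of the subspaces. We may therefore condition on them and apply Lemma 4(a), with $T=WJ$, to each epoch in turn. If $t$ and $\|z\|$ are bounded at the start of an epoch, then $k$ steps into it,
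$$\big|\|z\|^2-s(t)\big|+|\langle w,z\rangle|\le Ce^{-\chi hk}+o(1).$$
The refresh at its end replaces $w$ by $(1-\beta)w+\beta z$.

Let $n\to\infty$ and then $W\to\infty$. By induction on $j$, the value of $t$ in epoch $j$ converges in probability to $t_j$, where
$$t_0=1,\qquad t_{j+1}=(1-\beta)^2t_j+\beta^2s(t_j).$$
The same induction supplies the required boundedness. On all but a vanishing fraction of epoch $j$, the alignment converges to
$$a_j=\frac1{(1+t_j)(1+s(t_j))}.$$
The average alignment thus converges in law to $\frac1R\int_0^Ra_{\mathcal N(u)}\,du$.

The map $t_j\mapsto t_{j+1}$ is increasing and strictly concave, and it fixes $0$. Its slope at infinity is less than one. Its slope at $0$ is $(1-\beta)^2+\beta^2\eta/(2-\eta)$, which exceeds one exactly when $\eta+\beta>2$. Hence $t_j$ converges to the unique positive fixed point. This point solves $s(t)=(2-\beta)t/\beta$, so it equals $t_*$. Therefore $a_j\to\delta_\infty$, and letting $R\to\infty$ completes the proof. ∎

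## D Proof for the Local Regime (Theorem 4)

Define the bounded continuous function
$$\varphi(g)=\big|\langle\hat g,u_1\rangle^2-q\big|+\big|\langle\hat g,v\rangle^2-\gamma q\big|,\qquad g\ne0.$$
Almost surely no iterate equals $x^*$. Indeed, if $\Pi g_k\ne0$, the law of $x_{k+1}$ has no atoms. If $\Pi g_k=0$, the step is a gradient step with $h<1$, which cannot reach $x^*$.

In Parts 1 and 2, $f$ is the quadratic with Hessian $H=\nabla^2f(x^*)$, and we use the notation of Appendix C.1. We show that for each $\varepsilon>0$ and all large $n$ there is $N_*$ with
$$\sup_{g_0\ne0}\ \mathbb E\,\frac1{N_*}\sum_{k<N_*}\varphi(g_k)\le2\varepsilon.\tag{13}$$

**Part 1: The Case $r>1$.** On the event of Lemma 3, both $|y_k|$ and $|\langle v,g_k\rangle|$ are at most $1+o(1)$. Lemma 4(b) then gives $\varphi(g_k)\le Ce^{-\chi hk}$ for $C\le hk\le T$. Taking $N_*=\lfloor T/h\rfloor$ with $T$ large proves (13).

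**Part 2a: Escape from Small Alignment when $r<1$.** The sequence $y_k$ is a martingale, so $\mathbb Ey_k^2$ is nondecreasing. By Lemma 1(b), the dichotomy (12) and $\lambda_1\ge\Delta$,
$$\mathbb Ey_1^2\ge y_0^2+\frac{h^2\lambda_1^2\omega}{m+2}(1-\gamma)\sigma_0^2\ge cn^{-2}.$$
Put $k_*=\lceil3\log n/(\chi h)\rceil$. Take expectations in (9), and use (10) together with $\sigma_j^2\le y_j^2+s_j$. For $k\le k_*$ this gives
$$\mathbb Es_k\le\sum_{j<k}c'_{k-1-j}\mathbb Es_j+e^{-\Delta hk}+\mathbb Ey_{k_*}^2.$$
By (11), for some constant $C_1\ge1$,
$$\mathbb Es_{k_*}\le\frac{n^{-3}+\mathbb Ey_{k_*}^2}{1-r'}\le C_1\mathbb Ey_{k_*}^2.$$

Let $Z=y_{k_*}^2-s_{k_*}/(2C_1)$. Then $\mathbb EZ\ge cn^{-2}$, while $\mathbb EZ^2\le n^C$ by (8). The Cauchy–Schwarz inequality gives
$$\mathbb P(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge n^{-C_2}$$
for a constant integer $C_2$. On this event $g_{k_*}$ belongs to
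$$\mathcal G=\{g:\langle\hat g,u_1\rangle^2>a_*\},\qquad a_*=\min\Big\{\frac q2,\frac1{1+2C_1}\Big\}.$$
The bound is uniform in the starting point, so we may repeat the attempt $n^{C_2+1}$ times. Thus the chain enters $\mathcal G$ within $n^{C_2+3}$ steps with probability $1-o(1)$.

**Part 2b: Persistence when $r<1$.** We may assume $\varepsilon<q/2$. Start from $g_0\in\mathcal G$, so that $y_0^2>a_*$, and note that
$$\frac{y_0^2}{y_0^2+\frac{r(1-\gamma)}{1-r}y_0^2}=q.$$
Choose a large constant $T_0$, put $k_0=\lceil T_0/h\rceil$, and apply Lemmas 3 and 4(a) with $T=3T_0$. With probability $1-O(n^{-K})$, we get $\varphi(g_k)\le\varepsilon$ for all $k_0\le k\le2k_0$. In particular $g_{k_0}\in\mathcal G$.

Apply this at successive multiples of $k_0$, with $K=C_2+5$. With probability $1-o(1)$, we then have $\varphi(g_k)\le\varepsilon$ for all $k_0\le k\le n^{C_2+4}$. Together with Part 2a and the strong Markov property, this proves (13) with $N_*=n^{C_2+4}$.

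**Part 3: Concluding the Proof.** Fix such an $n$, and return to the original function and the unscaled gradients. Smoothness and Lemma 1(a) give
$$\mathbb E_kf(x_{k+1})\le f(x_k)-h(1-\eta/2)\|g_k\|^2.$$
Hence $\sum_k\|g_k\|^2<\infty$ and $x_k\to x^*$ almost surely.

We have $g_{k+1}=g_k-h\bar H_k\tilde g_k$, where $\bar H_k$ is the average Hessian on the segment $[x_k,x_{k+1}]$. As $x_0\to x^*$, the matrices $\bar H_k$ with $k<N_*$ converge to $H$. Take any sequence of starting points tending to $x^*$ along which $\hat g_0$ converges, and use the same projectors $Q_k$ for all of them. Then $g_k/\|g_0\|$ converges to the quadratic chain, which is almost surely nonzero. Compactness of the sphere, dominated convergence and (13) give
$$\limsup_{x_0\to x^*}\ \mathbb E\,\frac1{N_*}\sum_{k<N_*}\varphi(g_k)\le2\varepsilon.$$

Now split the run into blocks of length $N_*$, and let $Y_j$ be the average of $\varphi(g_k)$ over block $j$. Since $x_k\to x^*$, almost surely $\limsup_j\mathbb E_{jN_*}Y_j\le2\varepsilon$. The variables $Y_j-\mathbb E_{jN_*}Y_j$ are bounded martingale differences, so their averages vanish. Therefore, almost surely,
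$$\limsup_{N\to\infty}\frac1N\sum_{k<N}\varphi(g_k)\le2\varepsilon.$$
For each $\varepsilon>0$ this holds for all large $n$, which proves the theorem. ∎
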